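\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\wY}{\widetilde Y}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\title{Asymptotically Normal Inference for Stationary Ergodic\\ Mixed Time Series Quasi-Likelihood Models\\ without Unconditional Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Mixed-valued time series quasi-likelihood (\texttt{MixTSQL}) models specify conditional means and variances, but their asymptotic theory also requires compactness, identifiability and high-order moments. We construct an estimator that needs none of these conditions. It is asymptotically normal for every stationary ergodic \texttt{MixTSQL} process with correctly specified mean and variance, smooth links onto the real line, continuous positive variance functions and injective transformations. Its limiting covariance is the inverse quasi-information when that is finite, and a singular limit of inverses otherwise. In both cases the studentized estimator is asymptotically standard normal, which gives a chi-squared Granger causality test. For the logit--log specification used for viral load and mortality, we also prove that the ordinary quasi-maximum likelihood estimator is strongly consistent under the same assumptions. When the information is finite, we give a necessary and sufficient condition for its usual normal limit. Examples show that the ordinary estimator, the quasi-likelihood ratio test and deterministic trimming of the score can each fail in this generality.
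\end{abstract}

\section{Introduction}

Epidemic surveillance produces series of different types, such as a bounded measure of viral load and a count of deaths. Wu, Sundararajan, Haddad, Piancastelli and Barreto-Souza (2026) proposed \texttt{MixTSQL} models for such data, building on the quasi-likelihood of Wedderburn (1974). Their main theorem states that the quasi-maximum likelihood estimator (QMLE) is asymptotically normal in the logit--log specification. Besides stationarity and ergodicity (their Assumption A2), it uses a compact parameter space (B1), identifiability (B2), moments of products of lagged counts (B3), and positive definite second-moment matrices of the regressors (B4).

The moment conditions are restrictive. Suppose the viral loads are i.i.d.\ Beta$(a,b)$, and deaths are Poisson with log-mean equal to $\gamma$ times the logit of the previous viral load. This process is stationary and ergodic for every $\gamma$, but B3 forces $-a/2<\gamma<b/2$. Outside $-a<\gamma<b$, the information itself is infinite. Our aim is a single procedure that is valid under A2 alone and loses nothing to the QMLE when the usual theory applies.

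Moment conditions are standard in this literature; see Ahmad and Francq (2016), Debaly and Truquet (2023), and Aknouche, Francq and Goto (2026). The closest work on avoiding them follows two routes. Self-weighting (Ling, 2005, 2007; Zhu and Ling, 2011) downweights large regressors by a fixed function. This generally costs efficiency, and the local step that recovers it needs moments again. Negligible tail trimming (Hill, 2013, 2015) keeps efficiency, but uses assumptions on mixing and tails. For instance, Hill (2015) assumes geometric $\beta$-mixing and, in the heavy-tailed case, power-law errors.

We also borrow from inference for adaptively collected data. Normalizing the increments of a one-step estimator by predictable weights is an idea of Luedtke and van der Laan (2016). Related constructions dispense with stationarity but impose other conditions. Ying, Khamaru and Zhang (2023) treat linear models with uniformly bounded conditional $(2+\delta)$th moments, at some cost in efficiency. Leiner et al.\ (2026) assume a Lindeberg condition.

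Under A2 alone, neither a Lindeberg condition nor a stable design is guaranteed once the trimming level grows. Our new device is a level that starts high and drops by one whenever the observed variation departs from a pilot estimate. This yields a central limit theorem with no rate in the ergodic theorem. The results are as follows. All assume a correctly specified model, A2, and the regularity condition M of Section~\ref{sec:model} on the functions chosen by the analyst.

\begin{itemize}
\item For general links and variance functions, the new estimator is asymptotically normal, and it can be studentized even when the information is infinite (Theorem~\ref{thm:main}). Its limiting covariance is no larger than the sandwich covariance of any estimating equation that is linear in the residuals, with stationary predictable weights (Proposition~\ref{prop:sigma}).
\item The resulting Granger causality test has a chi-squared null limit and is consistent (Corollary~\ref{cor:test}).
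\item In the logit--log specification, the ordinary QMLE is strongly consistent. Under finite information, we characterize when it has its usual normal limit (Theorem~\ref{thm:qmle}). This contains the theorem of Wu et al.\ (2026).
\item Three counterexamples show why a new procedure is needed (Proposition~\ref{prop:ex}).
\end{itemize}

Section~\ref{sec:model} presents the model, the estimator, the guarantees and the test. Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:end} concludes. All proofs are in the Supplementary Material that follows.

\section{Mixed Time Series Quasi-Likelihood Models}\label{sec:model}

\subsection{Model specification}

Let $Y_t=(Y_{1t},Y_{2t})^\top$ for $t\in\mathbb Z$, $\F_t=\sigma(Y_i:i\le t)$ and $\wY_{jt}=T_j(Y_{jt})$. For orders $r,s,p,k\ge0$, put
\begin{align*}
X_{1t}&=(1,\wY_{1,t-1},\dots,\wY_{1,t-r},\wY_{2,t-1},\dots,\wY_{2,t-s})^\top,\\
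X_{2t}&=(1,\wY_{2,t-1},\dots,\wY_{2,t-p},\wY_{1,t-1},\dots,\wY_{1,t-k})^\top .
\end{align*}
Stack these as $X_t\in\mathbb R^d$, and partition $\theta=(\theta^{(1)},\theta^{(2)})\in\mathbb R^d$ accordingly. We observe $(X_t,Y_t)$ for $1\le t\le n$. Norms are Euclidean or spectral, and $\preceq$ is the positive semidefinite order.

\begin{definition}[Wu et al., 2026]
Let $g_j$ be link functions, $h_j=g_j^{-1}$ and $\mu_{jt}(\theta)=h_j(X_{jt}^\top\theta^{(j)})$. The process follows a \texttt{MixTSQL} model with parameters $\theta_0\in\mathbb R^d$ and $\phi_1,\phi_2>0$ if $Y_{1t}$ and $Y_{2t}$ are conditionally independent given $\F_{t-1}$, and
\[
E(Y_{jt}\mid\F_{t-1})=\mu_{jt}(\theta_0),\qquad \Var(Y_{jt}\mid\F_{t-1})=\phi_jV_j(\mu_{jt}(\theta_0)).
\]
\end{definition}

These are moments of the conditional distribution, so $Y_t$ need not be integrable. The model is assumed throughout, together with the following conditions.

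\begin{itemize}
\item M. Each $h_j$ is continuously differentiable on $\mathbb R$ with $h_j'>0$. Each $V_j$ is continuous and positive on $h_j(\mathbb R)$. Each $T_j$ is real-valued, measurable and injective.
\item A2. $\{Y_t\}$ is strictly stationary and ergodic.
\end{itemize}

Write $\mu_t(\theta)=(\mu_{1t}(\theta),\mu_{2t}(\theta))^\top$, and let $D_t(\theta)=\partial\mu_t(\theta)^\top/\partial\theta$, a block diagonal $d\times2$ matrix. Define
\[
\eps_t=Y_t-\mu_t,\quad \mathbf V_t=\diag\{\phi_jV_j(\mu_{jt})\},\quad A_t=D_t\mathbf V_t^{-1},\quad U_t=A_t\eps_t,\quad H_t=A_tD_t^\top .
\]
Omitted arguments are the true parameters. Thus $U_t$ is the quasi-score and $H_t=E(U_tU_t^\top\mid\F_{t-1})$. We say that the \emph{information is finite} if $E\|H_t\|<\infty$, and then write $\Omega=EH_t$. For integers $K\ge1$, let
\[
\iota_t^K=\mathbf 1\{\|X_t\|\le K\},\qquad \Omega_K=E(H_t\iota_t^K).
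\]
The matrices $\Omega_K$ are always finite.

\begin{proposition}\label{prop:sigma}
Assume M and A2.
\begin{enumerate}
\item[(i)] There is an integer $K^*\ge2$ such that $\Omega_K$ is nonsingular exactly when $K\ge K^*$.
\item[(ii)] The limit $\Sigma=\lim_{K\to\infty}\Omega_K^{-1}$ exists, and $E(\Sigma H_t\Sigma)=\Sigma$. If the information is finite, then $\Sigma=\Omega^{-1}$. Otherwise $\Sigma$ is singular.
\item[(iii)] Let $\Lambda_t$ be an $\F_{t-1}$-measurable $d\times2$ matrix such that $E\|\Lambda_t\eps_t\|^2<\infty$ and $J=E(\Lambda_tD_t^\top)$ exists and is invertible. Then $J^{-1}\Var(\Lambda_t\eps_t)(J^{-1})^\top\succeq\Sigma$.
\end{enumerate}
\end{proposition}

Part (i) shows that identifiability follows from the model. Part (iii) is the optimality bound of Godambe (1985), extended to infinite information. With finite information, $\Sigma$ is the covariance in the theorem of Wu et al.\ (2026).

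\subsection{Estimation by sequential trimming}

Let $R$ be a $q\times d$ matrix of rank $q$. We estimate $R\theta_0$ in four steps. Taking $R=I_d$ gives the whole parameter.

\medskip\noindent\emph{Step 1: preliminary estimator.}
Let $\kappa_n$ be the least integer $K$ for which $\sum_{t=1}^nX_{jt}X_{jt}^\top\iota_t^K$ is nonsingular for both $j$. Define $\bar\theta_n$ and $\bar\phi_{jn}$ by
\begin{equation}\label{eq:prelim}
\sum_{t=1}^nX_{jt}\{Y_{jt}-\mu_{jt}(\bar\theta_n)\}\iota_t^{\kappa_n}=0,\qquad
\bar\phi_{jn}=\frac{\sum_{t=1}^n\{Y_{jt}-\mu_{jt}(\bar\theta_n)\}^2\iota_t^{\kappa_n}}{\sum_{t=1}^nV_j(\mu_{jt}(\bar\theta_n))\iota_t^{\kappa_n}},\qquad j=1,2.
\end{equation}
If these are undefined, or a dispersion estimate vanishes, use $\bar\theta_n=0$ and $\bar\phi_{jn}=1$.

\medskip\noindent\emph{Step 2: pilot weights.}
Put $m=\lfloor\sqrt n\rfloor$. Let $\bar A_t,\bar U_t,\bar H_t$ denote $A_t,U_t,H_t$ evaluated at $(\bar\theta_m,\bar\phi_{1m},\bar\phi_{2m})$. Set
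\[
\bar\Omega_K=\frac1m\Big(I_d+\sum_{t=1}^m\bar H_t\iota_t^K\Big),\qquad G_K=(R\bar\Omega_K^{-1}R^\top)^{-1/2},\qquad B_K=G_KR\bar\Omega_K^{-1}.
\]
These $\F_m$-measurable matrices satisfy
\begin{equation}\label{eq:BG}
B_K\bar\Omega_KB_K^\top=I_q,\qquad B_K\bar\Omega_K=G_KR.
\end{equation}

\medskip\noindent\emph{Step 3: trimming levels.}
For an integer $N\ge1$, let
\[
c_N=N\max_{j=1,2}\ \max_{|\nu|\le N^2}\ \max\{1,\ h_j'(\nu),\ h_j'(\nu)/V_j(h_j(\nu))\}.
\]
Let $w_{N,m}$ be the maximum of $|f(\nu)-f(\nu')|$ over $f\in\{h_j,h_j',\log h_j',\log (V_j\circ h_j):j=1,2\}$ and over $\nu,\nu'\in[-N^2,N^2]$ with $|\nu-\nu'|\le Nm^{-1/4}$. Take $N=N_n$ to be the largest integer with
\begin{equation}\label{eq:N}
Nc_Nw_{N,m}+Nc_N^2/n\le1/N,
\end{equation}
or $1$ if there is none. Each fixed $N$ satisfies \eqref{eq:N} for large $n$, so $N_n\to\infty$. This sequence depends only on the links and variance functions.

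Start from $K_{m+1}=N$. For $m<t\le n$, suppose that $K_t=K$ and that this level was first used at time $\tau$. Call $t$ an \emph{exit time} if $K>1$ and
\begin{equation}\label{eq:exit}
\max\Big\{\Big\|\sum_{i=\tau}^t(\bar H_i\iota_i^K-\bar\Omega_K)\Big\|,\ \Big\|\sum_{i=\tau}^t(\bar U_i\bar U_i^\top\iota_i^K-\bar\Omega_K)\Big\|\Big\}>\frac n{K^2}.
\end{equation}
Put $K_{t+1}=K-1$ at an exit time and $K_{t+1}=K$ otherwise. Both $K_t$ and $\iota_t:=\iota_t^{K_t}$ are $\F_{t-1}$-measurable.

\medskip\noindent\emph{Step 4: one-step correction.} Define
\begin{equation}\label{eq:est}
\Gamma_n=\sum_{t=m+1}^nG_{K_t},\qquad
\widetilde\psi_n=R\bar\theta_n+\Gamma_n^{-1}\sum_{t=m+1}^nB_{K_t}\bar A_t\{Y_t-\mu_t(\bar\theta_n)\}\iota_t .
\end{equation}
When $R=I_d$, we write $\widetilde\theta_n$ for $\widetilde\psi_n$.

\subsection{Statistical guarantees and asymptotics}

\begin{theorem}\label{thm:main}
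Under M and A2, as $n\to\infty$,
\begin{equation}\label{eq:lin}
\sqrt n(\widetilde\psi_n-R\theta_0)=\frac1{\sqrt n}\sum_{t=1}^nR\Sigma U_t+o_p(1)\dto N(0,R\Sigma R^\top).
\end{equation}
Moreover, whether or not the information is finite,
\begin{equation}\label{eq:pivot}
n^{-1/2}\Gamma_n(\widetilde\psi_n-R\theta_0)\dto N(0,I_q),\qquad n\Gamma_n^{-1}\pto(R\Sigma R^\top)^{1/2}.
\end{equation}
\end{theorem}

\begin{remark}
With infinite information, some linear combinations of $\theta_0$ are estimated faster than $n^{-1/2}$, and the limit in \eqref{eq:lin} may be degenerate. Statement \eqref{eq:pivot} still gives confidence regions with exact asymptotic coverage. The analyst need not know which case holds.
\end{remark}

The proof rests on three facts. By the ergodic theorem, the level is unlikely to fall below any fixed value. The tolerances $K^{-2}$ are summable, so the discrepancy accumulated over all high levels is small. Finally, the non-exit times account for almost all of the expected quadratic variation, which leaves no room for large jumps at exit times.

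We next consider the ordinary QMLE in the specification treated by Wu et al.\ (2026):
\begin{equation}\label{eq:spec}
\begin{aligned}
&Y_{1t}\in[0,1],&& g_1(\mu)=\log\{\mu/(1-\mu)\},&& V_1(\mu)=\mu(1-\mu),\\
&Y_{2t}\ge0,&& g_2(\mu)=\log\mu,&& V_2(\mu)=\mu .
\end{aligned}
\end{equation}
The QMLE $\widehat\theta_n$ is the maximizer over all of $\mathbb R^d$ of
\[
\widetilde Q(\theta)=\sum_{t=1}^n\sum_{j=1}^2Q_j(Y_{jt};\mu_{jt}(\theta)),\qquad Q_j(y;\mu)=\frac1{\phi_j}\int_y^\mu\frac{y-\omega}{V_j(\omega)}\,d\omega .
\]

\begin{theorem}\label{thm:qmle}
Assume M, A2 and \eqref{eq:spec}. Almost surely, $\widehat\theta_n$ exists and is unique for all large $n$, and $\widehat\theta_n\to\theta_0$. If the information is finite, then $\widehat\theta_n-\theta_0=O_p(n^{-1/2})$ and the following are equivalent:
\begin{enumerate}
\item[(a)] $\sqrt n(\widehat\theta_n-\theta_0)\dto N(0,\Sigma)$;
\item[(b)] $\sqrt n(\widehat\theta_n-\widetilde\theta_n)\pto0$;
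\item[(c)] for $j=1,2$ and every $M>0$,
\begin{equation}\label{eq:iff}
\sum_{t=1}^nV_j(\mu_{jt})\,e^{M\|X_{jt}\|/\sqrt n}\,\mathbf 1\{\|X_{jt}\|>\sqrt n\}\pto0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The theorem of Wu et al.\ (2026) needs finite information for its covariance to be defined. Finiteness of the matrices in their B4 means $E\|X_t\|^2<\infty$, in which case the sum in \eqref{eq:iff} is eventually empty. Their theorem therefore follows from Theorem~\ref{thm:qmle}, with no further use of B1--B3. The consistency proof uses one-sided integrability, as in Huber (1967). Sufficiency of (c) is a convexity argument in the tradition of Fahrmeir and Kaufmann (1985) and Hjort and Pollard (1993). Necessity requires a separate argument.
\end{remark}

\subsection{Granger causality test}

Let $k\ge1$, and let $R\theta=(\gamma_1^{(2)},\dots,\gamma_k^{(2)})^\top$ be the coefficients of $\wY_{1,t-1},\dots,\wY_{1,t-k}$ in the second equation. The hypothesis that the first series does not Granger-cause the second is $\mathtt H_0:R\theta_0=0$. We compare the statistics
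\[
W_n=n^{-1}\|\Gamma_n\widetilde\psi_n\|^2,\qquad \mathrm{QLR}=2\Big\{\sup_\theta\widetilde Q(\theta)-\sup_{R\theta=0}\widetilde Q(\theta)\Big\}.
\]

\begin{corollary}\label{cor:test}
Assume M and A2. Under $\mathtt H_0$, $W_n\dto\chi^2_k$. If $R\theta_0\ne0$, then $W_n\pto\infty$. Under $\mathtt H_0$, \eqref{eq:spec}, finite information and \eqref{eq:iff}, we also have $W_n-\mathrm{QLR}\pto0$.
\end{corollary}

\section{Examples}\label{sec:ex}

In this section we use \eqref{eq:spec} with $T_1=g_1$ and $T_2(y)=\log(1+y)$.

For the beta--Poisson process of the Introduction, the beta integral shows that $E\mu_{2t}^c<\infty$ exactly when $-a<c\gamma<b$. The regressors have moments of all orders. Theorem~\ref{thm:qmle} thus extends the range for the QMLE from $-a/2<\gamma<b/2$ to $-a<\gamma<b$, and Theorem~\ref{thm:main} covers every $\gamma\in\mathbb R$.

The next result shows that simpler procedures cannot replace \eqref{eq:est}.

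\begin{proposition}\label{prop:ex}
There are \texttt{MixTSQL} processes satisfying M and A2 with the following properties.
\begin{enumerate}
\item[(i)] For one process, $H_t$ is bounded, but $\sqrt n(\widehat\theta_n-\theta_0)$ does not converge to $N(0,\Sigma)$.
\item[(ii)] For another, $\mathtt H_0$ holds with $k=1$, but the rejection probability of the nominal $5\%$ QLR test, with $\phi_2$ known, has lower limit at least $e^{-2}>0.13$.
\item[(iii)] For every deterministic sequence $L_n\to\infty$, there is a process for which a coordinate of $\sum_{t=1}^nU_t\mathbf 1\{\|X_t\|\le L_n\}$, divided by its standard deviation, is not asymptotically normal.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:main} applies to all of these processes.

\section{Concluding remarks}\label{sec:end}

In a correctly specified \texttt{MixTSQL} model satisfying M, stationarity and ergodicity suffice for normal inference and for testing Granger causality. There is no first-order loss relative to the QMLE when its usual theory applies.

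The results are asymptotic and hold for each fixed process. The level $N_n$ may grow very slowly, so we make no claim for samples as short as the 112 weeks analyzed by Wu et al.\ (2026). Finite-sample tuning, misspecified variance functions and nonstationary series are left for future work.

\appendix
\section*{Supplementary Material}

We use two standard facts about martingale difference arrays $\{x_{nt}\}$.
\begin{itemize}
\item If $E\max_tx_{nt}^2$ is bounded, $\max_t|x_{nt}|\pto0$ and $\sum_tx_{nt}^2\pto\sigma^2>0$, then $\sum_tx_{nt}\dto N(0,\sigma^2)$ (McLeish, 1974, Theorem 2.3).
\item If the conditional variances sum to $o_p(1)$, then $\sum_tx_{nt}=o_p(1)$. This needs only conditional moments: stop the sum before the conditional variances exceed a small constant, and apply Chebyshev's inequality.
\end{itemize}

\section{Proof of Proposition \ref{prop:sigma}}

(i) Suppose that $u^\top X_{jt}=0$ a.s.\ for some $u\ne0$. Some lagged variable must have a nonzero coefficient. If $i$ is the smallest such lag, then a nontrivial linear combination of $\wY_{1,t-i}$ and $\wY_{2,t-i}$ is determined by $\F_{t-i-1}$. Conditionally on $\F_{t-i-1}$, these two variables are independent. They are also nondegenerate, because the conditional variances of the $Y_{j,t-i}$ are positive and the $T_j$ are injective. This is a contradiction.

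The $j$th block of $H_t$ is a positive multiple of $X_{jt}X_{jt}^\top$. Hence the kernels of the $\Omega_K$ are decreasing subspaces with trivial intersection, and they are trivial from some $K^*$ on. Since $\|X_t\|\ge\sqrt2$, we have $K^*\ge2$.

(ii) The matrices $\Omega_K^{-1}$ decrease, so they converge. The limit is singular exactly when $\|\Omega_K\|\to\infty$, and it equals $\Omega^{-1}$ otherwise. For $K\ge L\ge K^*$, we have $\Omega_K^{-1}\Omega_L\Omega_K^{-1}\preceq\Omega_K^{-1}$. Also $(\Omega_L^{-1}-\Sigma)\Omega_L(\Omega_L^{-1}-\Sigma)\succeq0$. Letting $K\to\infty$ in the first inequality and expanding the second gives
\[
2\Sigma-\Omega_L^{-1}\preceq\Sigma\Omega_L\Sigma\preceq\Sigma .
\]
Now let $L\to\infty$ and use monotone convergence.

(iii) The covariance of $\Lambda_t\eps_t$ with $U_t\iota_t^K$ is $J_K=E(\Lambda_tD_t^\top\iota_t^K)$. Linear projection gives $\Var(\Lambda_t\eps_t)\succeq J_K\Omega_K^{-1}J_K^\top$. Let $K\to\infty$. \qed

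\section{Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:prelim}
We have $\bar\theta_n-\theta_0=O_p(n^{-1/2})$ and $\bar\phi_{jn}\pto\phi_j$.
\end{lemma}

\begin{proof}
For $K<K^*$, one of the two matrices defining $\kappa_n$ is a.s.\ singular for every $n$. For $K=K^*$, both matrices divided by $n$ converge a.s.\ to positive definite limits. So $\kappa_n=K^*$ eventually.

Let $f(\theta)$ stack the two estimating functions in \eqref{eq:prelim}, with $K^*$ in place of $\kappa_n$. It is the gradient of a concave function, which is strictly concave for large $n$. The vector $f(\theta_0)$ is a sum of stationary square-integrable martingale differences, so it is $O_p(\sqrt n)$.

Since $h_j'$ is bounded below on compact sets, there is $c>0$ such that, eventually, $-\partial f/\partial\theta^\top\succeq cnI_d$ on the unit ball around $\theta_0$. Thus
\[
u^\top f(\theta_0+u)\le\|u\|\,\|f(\theta_0)\|-cn\|u\|^2\qquad(\|u\|\le1).
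\]
With probability tending to one, $f$ therefore has a unique zero, within $\|f(\theta_0)\|/(cn)$ of $\theta_0$. Finally, $\sup_t\|\mu_t(\bar\theta_n)-\mu_t\|\iota_t^{K^*}\pto0$, and the ergodic theorem gives $\bar\phi_{jn}\pto\phi_j$.
\end{proof}

\begin{lemma}\label{lem:level}
For each fixed $K$, $\bar\Omega_K\pto\Omega_K$. The final level $\underline K=K_{n+1}$ satisfies $\underline K\pto\infty$.
\end{lemma}

\begin{proof}
Fix $K$. By Lemma~\ref{lem:prelim} and uniform continuity on compact sets, there is $\delta_n=o_p(1)$ such that, for all $t$,
\[
\big(\|\bar H_t-H_t\|+\|\bar U_t\bar U_t^\top-U_tU_t^\top\|\big)\iota_t^K\le\delta_n(1+\|\eps_t\|^2)\iota_t^K .
\]
The variable $\|\eps_t\|^2\iota_t^K$ is integrable, and both $H_t\iota_t^K$ and $U_tU_t^\top\iota_t^K$ have mean $\Omega_K$. The ergodic theorem gives $\bar\Omega_K\pto\Omega_K$. It also shows that both sums in \eqref{eq:exit} are $o_p(n)$, uniformly over $1\le\tau\le t\le n$.

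For large $n$, the levels start above $K$ and decrease in unit steps. The event $\underline K<K$ therefore requires an exit at level $K$, whose probability tends to zero.
\end{proof}

\subsection*{Bounds that hold at all levels}

Let $\lambda=\lambda_{\min}(\Omega_{K^*})/2$. Choose $\eta_n\to0$ slowly enough that the event
\[
\mathcal A_n=\Big\{\|\bar\theta_m-\theta_0\|\le m^{-1/4},\ \max_j|\log(\bar\phi_{jm}/\phi_j)|\le\eta_n,\ \bar\Omega_{K^*}\succeq\lambda I_d\Big\}\in\F_m
\]
has probability tending to one. Take $n$ so large that $N\ge\max(K^*,\|\theta_0\|+1)$. Below, $C$ denotes constants that do not depend on $n,t,K$ or $L$. Terms $o(1)$ are bounded by deterministic null sequences.

If $\|X_t\|\le N$ and $\|\theta-\theta_0\|\le m^{-1/4}$, the linear predictors at $\theta$ and $\theta_0$ lie in $[-N^2,N^2]$ and differ by at most $Nm^{-1/4}$. By \eqref{eq:N}, the following hold on $\mathcal A_n$, uniformly over such $t$ and $\theta$:
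\begin{gather}
\|\bar A_t\|\le Cc_N,\qquad \|\bar H_t\|\le Cc_N^2=o(n/N),\label{eq:p1}\\
\bar A_t=A_t\diag\{1+o(1),1+o(1)\},\quad \bar H_t\preceq(1+o(1))H_t,\quad \bar A_t\mathbf V_t\bar A_t^\top\preceq(1+o(1))\bar H_t,\label{eq:p2}\\
\|\bar U_t-\bar A_t\eps_t\|+\|\bar A_tD_t(\theta)^\top-\bar H_t\|\le CNc_Nw_{N,m}=o(1).\label{eq:p3}
\end{gather}
For \eqref{eq:p2}, note that the blocks being compared differ only by ratios of values of $h_j'$, of $V_j\circ h_j$ and of the dispersions. All these ratios are $1+o(1)$. On $\mathcal A_n$ we also have $\|\bar\Omega_K\|\le Cc_N^2$ for $K\le N$, and \eqref{eq:BG} gives $\|B_K\|\le\lambda^{-1/2}$ for $K\ge K^*$.

Fix $L\ge K^*$. Let $\mathcal T=\{t:m<t\le n,\ K_t\ge L\}$, and let $\mathcal E$ be the set of exit times in $\mathcal T$. Then $|\mathcal E|\le N$, and Lemma~\ref{lem:level} gives
\begin{equation}\label{eq:all}
\Pr(\mathcal T=\{m+1,\dots,n\})\to1 .
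\end{equation}
Over the non-exit times at level $K$, each sum in \eqref{eq:exit} has norm at most $n/K^2$. Also $\sum_{K\ge L}K^{-2}\le2/L$. Hence, on $\mathcal A_n$, for any matrices $\Xi_K,\Xi_K'$ $(K\ge K^*)$ whose norms are bounded by a constant,
\begin{align}
\Big\|\frac1n\sum_{t\in\mathcal T}\Xi_{K_t}(\bar H_t\iota_t-\bar\Omega_{K_t})\Xi_{K_t}'\Big\|&\le C/L+o(1),\label{eq:l1}\\
\Big\|\frac1n\sum_{t\in\mathcal T\setminus\mathcal E}\Xi_{K_t}(\bar U_t\bar U_t^\top\iota_t-\bar\Omega_{K_t})\Xi_{K_t}'\Big\|&\le C/L .\label{eq:l2}
\end{align}
The term $o(1)$ in \eqref{eq:l1} accounts for the exit times, by \eqref{eq:p1}. Since $L$ is arbitrary, \eqref{eq:all} and \eqref{eq:l1} imply
\begin{equation}\label{eq:l3}
\frac1n\sum_{t=m+1}^n\Xi_{K_t}(\bar H_t\iota_t-\bar\Omega_{K_t})\Xi_{K_t}'\pto0 .
\end{equation}

\begin{lemma}\label{lem:clt}
$M_n:=n^{-1/2}\sum_{t=m+1}^nB_{K_t}\bar A_t\eps_t\iota_t\dto N(0,I_q)$.
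\end{lemma}

\begin{proof}
Fix a unit vector $a$. For $m<t\le n$, put
\[
x_t=n^{-1/2}a^\top B_{K_t}\bar A_t\eps_t\,\iota_t\,\mathbf 1\{K_t\ge K^*\}\mathbf 1_{\mathcal A_n}.
\]
These are square-integrable martingale differences, and $\sum_tx_t=a^\top M_n$ with probability tending to one. Define $\bar x_t$ in the same way, with $\bar U_t$ in place of $\bar A_t\eps_t$. By \eqref{eq:p3}, $\sum_t(x_t-\bar x_t)^2=o(1)$.

On $\mathcal A_n$, relations \eqref{eq:BG} and \eqref{eq:l2} show that $\sum_{\mathcal T\setminus\mathcal E}\bar x_t^2$ is within $C/L+N/n$ of $|\mathcal T|/n$. The triangle inequality in $\ell^2$ then gives
\begin{equation}\label{eq:e1}
\Big|\sum_{t\in\mathcal T\setminus\mathcal E}x_t^2-\frac{|\mathcal T|}n\Big|\le C/L+o(1).
\end{equation}
On the same event, \eqref{eq:BG}, \eqref{eq:p2} and \eqref{eq:l1} give
\begin{equation}\label{eq:e2}
\sum_{t\in\mathcal T}E(x_t^2\mid\F_{t-1})\le\frac{|\mathcal T|}n+C/L+o(1).
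\end{equation}
The event $\{t\in\mathcal T\}$ belongs to $\F_{t-1}$, and all $x_t$ vanish off $\mathcal A_n$. Combining \eqref{eq:e1} and \eqref{eq:e2} therefore controls the exit times:
\begin{equation}\label{eq:e3}
E\sum_{t\in\mathcal E}x_t^2=E\Big[\sum_{t\in\mathcal T}E(x_t^2\mid\F_{t-1})-\sum_{t\in\mathcal T\setminus\mathcal E}x_t^2\Big]\le C/L+o(1).
\end{equation}

For $t\in\mathcal T\setminus\mathcal E$, the matrix $\bar U_t\bar U_t^\top\iota_t-\bar\Omega_{K_t}$ is the difference of two consecutive partial sums in \eqref{eq:exit}, each of norm at most $n/L^2$. So $\bar x_t^2\le1/n+C/L^2$, and
\begin{equation}\label{eq:e4}
\max_{t\in\mathcal T\setminus\mathcal E}x_t^2\le C/L^2+o(1).
\end{equation}
Let $n\to\infty$ and then $L\to\infty$ in \eqref{eq:all}, \eqref{eq:e1}, \eqref{eq:e3} and \eqref{eq:e4}. This gives $\sum_tx_t^2\pto1$ and $\max_t|x_t|\pto0$. Taking $L=K^*$ in \eqref{eq:e2} shows that $E\sum_tx_t^2$ is bounded. McLeish's theorem and the Cram\'er--Wold device complete the proof.
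\end{proof}

\begin{lemma}\label{lem:inv}
Let $S=(R\Sigma R^\top)^{1/2}$ and $\Delta_K=(\bar\Omega_K^{-1}-\Sigma)\bar\Omega_K(\bar\Omega_K^{-1}-\Sigma)$. Then
\[
\max_{\underline K\le K\le N}\big(\|\Delta_K\|+\|G_K^{-1}-S\|\big)\pto0,\qquad n\Gamma_n^{-1}\pto S .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:p2}, Proposition~\ref{prop:sigma}(ii) and the ergodic theorem, on $\mathcal A_n$,
\[
\Sigma\bar\Omega_N\Sigma\preceq\frac{\Sigma^2}m+\frac{1+o(1)}m\sum_{t=1}^m\Sigma H_t\Sigma=\Sigma+o_p(1).
\]
For fixed $L\ge K^*$, monotonicity of $\bar\Omega_K$ in $K$ gives, uniformly over $L\le K\le N$,
\[
0\preceq\Delta_K=\bar\Omega_K^{-1}-2\Sigma+\Sigma\bar\Omega_K\Sigma\preceq\Omega_L^{-1}-\Sigma+o_p(1)I_d .
\]
Since $\underline K\pto\infty$ and $\Omega_L^{-1}\to\Sigma$, the claim for $\Delta_K$ follows. On $\mathcal A_n$, we have $\lambda\|\bar\Omega_K^{-1}-\Sigma\|^2\le\|\Delta_K\|$ for $K\ge K^*$. Continuity of the matrix square root gives the claim for $G_K^{-1}$.

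The square root is operator monotone, so $G_K$ is nondecreasing in $K$. Hence $G_N^{-1}\preceq(n-m)\Gamma_n^{-1}\preceq G_{\underline K}^{-1}$, and both bounds converge to $S$ in probability.
\end{proof}

\subsection*{Completion of the proof}

By \eqref{eq:BG}, $\Gamma_nR=\sum_{t=m+1}^nB_{K_t}\bar\Omega_{K_t}$. With probability tending to one, $\|\bar\theta_n-\theta_0\|\le m^{-1/4}$. Write $\mu_t(\bar\theta_n)-\mu_t$ as an integral of $D_t^\top$ along the segment from $\theta_0$ to $\bar\theta_n$. Then \eqref{eq:est} and \eqref{eq:p3} give
\[
n^{-1/2}\Gamma_n(\widetilde\psi_n-R\theta_0)=M_n+\Big\{\frac1n\sum_{t=m+1}^nB_{K_t}(\bar\Omega_{K_t}-\bar H_t\iota_t)+o_p(1)\Big\}\sqrt n(\bar\theta_n-\theta_0).
\]
By \eqref{eq:l3} and Lemma~\ref{lem:prelim}, this is $M_n+o_p(1)$. Lemmas~\ref{lem:clt} and~\ref{lem:inv} now prove \eqref{eq:pivot}. They also give
\[
\sqrt n(\widetilde\psi_n-R\theta_0)=SM_n+o_p(1)\dto N(0,R\Sigma R^\top).
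\]

It remains to prove the expansion in \eqref{eq:lin}. Put
\[
\Xi_K=SB_K-R\Sigma=(S-G_K^{-1})B_K+R(\bar\Omega_K^{-1}-\Sigma).
\]
These matrices are bounded on $\mathcal A_n$ for $K\ge K^*$, and $\|\Xi_K\bar\Omega_K^{1/2}\|\le\|S-G_K^{-1}\|+\|R\|\,\|\Delta_K\|^{1/2}$. With all sums over $m<t\le n$,
\[
SM_n-\frac1{\sqrt n}\sum R\Sigma U_t=\frac1{\sqrt n}\sum\Xi_{K_t}\bar A_t\eps_t\iota_t+\frac1{\sqrt n}\sum R\Sigma(\bar A_t\iota_t-A_t)\eps_t .
\]
Both sums on the right have conditionally centered terms. For the first, the conditional covariances add up to $o_p(1)$, by \eqref{eq:p2}, \eqref{eq:l3} and Lemma~\ref{lem:inv}. For the second, \eqref{eq:p2} bounds their total on $\mathcal A_n$ by
\[
\frac1n\sum R\Sigma H_t\Sigma R^\top\big(o(1)+\mathbf 1\{\|X_t\|>\underline K\}\big).
\]
This is $o_p(1)$, because $\Sigma H_t\Sigma$ is stationary and integrable and $\underline K\pto\infty$. So both sums are $o_p(1)$. Finally, $n^{-1/2}\sum_{t=1}^mR\Sigma U_t$ has covariance $(m/n)R\Sigma R^\top\to0$. \qed

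\section{Proofs of Theorem \ref{thm:qmle} and Corollary \ref{cor:test}}

Let $b_1(\nu)=\log(1+e^\nu)$ and $b_2(\nu)=e^\nu$. Then $b_j'=h_j$, $b_j''=V_j\circ h_j$ and $|b_j'''|\le b_j''$. Put $\nu_{jt}=X_{jt}^\top\theta_0^{(j)}$ and $\rho_j(\nu,u)=b_j(\nu+u)-b_j(\nu)-b_j'(\nu)u\ge0$. The contribution of time $t$ to $\widetilde Q(\theta_0+v)-\widetilde Q(\theta_0)$ is
\begin{equation}\label{eq:contrib}
v^\top U_t-\sum_{j=1}^2\phi_j^{-1}\rho_j(\nu_{jt},X_{jt}^\top v^{(j)}).
\end{equation}
In particular, $\widetilde Q$ is concave, and a.s.\ strictly concave for large $n$.

\medskip\noindent\emph{Consistency.}
We have
\[
-\phi_1Q_1(y;\mu)=y\log\frac y\mu+(1-y)\log\frac{1-y}{1-\mu},\qquad -\phi_2Q_2(y;\mu)=y\log\frac y\mu-y+\mu .
\]
Both expressions are nonnegative, and $\log x\le x-1$ bounds them by $(y-\mu)^2/V_j(\mu)$. Hence \eqref{eq:contrib} is at most $\eps_t^\top\mathbf V_t^{-1}\eps_t$ for every $v$. This bound has conditional mean $2$.

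Fix $0<\delta\le1$ and $K\ge K^*$. Use the bound just obtained when $\|X_t\|>K$. When $\|X_t\|\le K^*$ and $\|v\|\le1$, the term $\rho_j$ in \eqref{eq:contrib} is at least a positive constant times $(X_{jt}^\top v^{(j)})^2$. For the remaining times, use $\rho_j\ge0$. The ergodic theorem yields, a.s.,
\[
\limsup_{n\to\infty}\ \sup_{\|v\|=\delta}\frac{\widetilde Q(\theta_0+v)-\widetilde Q(\theta_0)}n\le-c\delta^2+2\Pr(\|X_t\|>K),
\]
where $c>0$ does not depend on $K$ or $\delta$. The right side is negative for large $K$. By strict concavity, a unique maximizer eventually exists and lies within $\delta$ of $\theta_0$.

\medskip\noindent\emph{Local expansion.}
From now on the information is finite. By McLeish's theorem, $Z_n=n^{-1/2}\sum_{t=1}^nU_t\dto N(0,\Omega)$. Write
\[
\ell_n(v)=\widetilde Q(\theta_0+v/\sqrt n)-\widetilde Q(\theta_0)=v^\top Z_n-F_n(v)-P_n(v),
\]
where $F_n$ collects the terms $\phi_j^{-1}\rho_j$ with $\|X_{jt}\|\le\sqrt n$, and $P_n$ collects the others. Both functions are convex, nonnegative and zero at the origin.

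For $\|v\|\le M$, the increments $u=X_{jt}^\top v^{(j)}/\sqrt n$ in $F_n$ satisfy $|u|\le M\min(1,\|X_t\|/\sqrt n)$. Also $e^{-|u|}\le b_j''(\nu+u)/b_j''(\nu)\le e^{|u|}$. Split the Hessian of $F_n$ at $\|X_t\|=K$, apply the ergodic theorem, and let $K\to\infty$. This shows that $\nabla^2F_n\to\Omega$ a.s., uniformly on compact sets. Thus $F_n(v)\to v^\top\Omega v/2$ and $\nabla F_n(v)\to\Omega v$ in the same sense.

Since $P_n\ge0$, the function $\ell_n$ is negative on a sufficiently large fixed sphere with probability arbitrarily close to one, for large $n$. So $\widehat v=\sqrt n(\widehat\theta_n-\theta_0)$ is $O_p(1)$. Put $v^*=\Omega^{-1}Z_n$. By \eqref{eq:lin}, (b) is equivalent to $\widehat v-v^*\pto0$, and it implies (a).

\medskip\noindent\emph{Reformulation of (c).}
We claim that (c) is equivalent to
\begin{equation}\label{eq:P}
P_n(v)\pto0\quad\text{for every }v .
\end{equation}
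With $z=2b_j''(\nu)(\cosh u-1)$, direct calculation gives
\[
\rho_1(\nu,u)+\rho_1(\nu,-u)=\log(1+z),\qquad \rho_2(\nu,u)+\rho_2(\nu,-u)=z .
\]
For nonnegative $z_t$, we have $\log(1+\sum z_t)\le\sum\log(1+z_t)\le\sum z_t$. So \eqref{eq:P} is equivalent to
\[
\sum_{t=1}^nV_j(\mu_{jt})\big\{\cosh(X_{jt}^\top v^{(j)}/\sqrt n)-1\big\}\mathbf 1\{\|X_{jt}\|>\sqrt n\}\pto0\quad\text{for all }j,v .
\]
Condition (c) clearly implies this. Conversely, take $M\ge2$ and let $v$ range over $M\sqrt d$ times the coordinate vectors. For each term, one of these choices gives $|u|\ge M\|X_{jt}\|/\sqrt n\ge2$, and then $\cosh u-1\ge e^{|u|}/4$. This proves (c).

\medskip\noindent\emph{(c) implies (b).}
A convex function on a cube is maximal at a vertex, so \eqref{eq:P} holds uniformly on compact sets. Therefore
\begin{equation}\label{eq:quad}
\ell_n(v)=v^\top Z_n-v^\top\Omega v/2+o_p(1)
\end{equation}
uniformly on compact sets. Both $\widehat v$ and $v^*$ are $O_p(1)$, and $\ell_n(\widehat v)\ge\ell_n(v^*)$. Hence $\widehat v-v^*\pto0$.

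\medskip\noindent\emph{(a) implies (c).}
Write $|v|_\Omega^2=v^\top\Omega v$. The score equation is $\Omega(v^*-\widehat v)=\nabla P_n(\widehat v)+o_p(1)$, and convexity gives $\widehat v^\top\nabla P_n(\widehat v)\ge P_n(\widehat v)$. Therefore
\[
|v^*|_\Omega^2\ge|\widehat v|_\Omega^2+|v^*-\widehat v|_\Omega^2+2P_n(\widehat v)+o_p(1).
\]
Under (a), $|v^*|_\Omega^2$ and $|\widehat v|_\Omega^2$ have the same limit law. The bounded variable $\arctan|v^*|_\Omega^2-\arctan|\widehat v|_\Omega^2$ thus has mean tending to zero. Its negative part tends to zero in probability, so the variable tends to zero in $L^1$. By tightness, $|v^*|_\Omega^2-|\widehat v|_\Omega^2\pto0$, and so
\begin{equation}\label{eq:both}
\widehat v-v^*\pto0,\qquad P_n(\widehat v)\pto0 .
\end{equation}

Let $n'=\lceil n/2\rceil$, and let $P_n^\circ$ and $v^\circ$ be the parts of $P_n$ and $v^*$ contributed by $t\le n'$. Fix $v$, and suppose that $P_n^\circ(v)$ does not tend to zero in probability. Since $v^\circ=O_p(1)$, there are $\delta,M>0$ such that, along a subsequence, the events
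\[
\mathcal B_n=\{P_n^\circ(v)>\delta,\ |v^\circ|_\Omega\le M\}\in\F_{n'}
\]
have probability at least $\delta$.

On $\mathcal B_n$, the gradient $\nabla P_n^\circ(v)$ is nonzero, because $P_n^\circ$ is convex with minimum zero. Let $a_n$ be its positive multiple with $a_n^\top\Omega^{-1}a_n=1$, so that $|a_n^\top w|\le|w|_\Omega$ for all $w$. By convexity, $P_n^\circ(\widehat v)\le\delta$ implies $a_n^\top\widehat v<a_n^\top v$. Since $P_n^\circ\le P_n$, \eqref{eq:both} shows that
\begin{equation}\label{eq:wall}
\Pr\Big(\frac1{\sqrt n}\sum_{t=n'+1}^na_n^\top\Omega^{-1}U_t\le|v|_\Omega+M+1\ \Big|\ \mathcal B_n\Big)\to1 .
\end{equation}

Under $\Pr(\cdot\mid\mathcal B_n)$, the terms $n^{-1/2}a_n^\top\Omega^{-1}U_t$ with $t>n'$ remain martingale differences. This measure has density at most $1/\delta$. So the squares of the terms add up to $1/2+o_p(1)$, and their maximum is $o_p(1)$ and bounded in $L^2$. By McLeish's theorem, the normalized sum in \eqref{eq:wall} converges conditionally to $N(0,1/2)$, which contradicts \eqref{eq:wall}.

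Hence $P_n^\circ(v)\pto0$. By stationarity, the contribution of the last $n'$ times has the same law as $P_n^\circ(v)$. This proves \eqref{eq:P}. \qed

\medskip\noindent\emph{Proof of Corollary~\ref{cor:test}.}
The null limit follows from \eqref{eq:pivot}. If $R\theta_0\ne0$, then $W_n\ge n\|\widetilde\psi_n\|^2/\|n\Gamma_n^{-1}\|^2\pto\infty$.

For the last claim, the sphere argument above shows that the maximizer of $\ell_n$ over $\{Rv=0\}$ is also $O_p(1)$. Maximizing \eqref{eq:quad} with and without this constraint gives
\[
\mathrm{QLR}=(Rv^*)^\top(R\Sigma R^\top)^{-1}Rv^*+o_p(1).
\]
By Theorem~\ref{thm:main}, $W_n$ has the same expansion. \qed

\section{Proof of Proposition \ref{prop:ex}}

In each construction $r=s=p=0$, and $Y_{1t}$ has conditional mean $1/2$ and constant conditional variance. The counts are generated from their conditional laws using an independent i.i.d.\ uniform sequence. This preserves stationarity and ergodicity and gives conditional independence.

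\medskip
(i) Take $k=2$. For $i\ge1$, let $a_i=2^{2^i}$ and $x_i=1/2-h_1(-a_i)\in(1/4,1/2)$. Define a Markov chain $J_t$ on $\{0,1,\dots\}$ as follows. Given $J_{t-1}=i-1$,
\[
(J_t,Y_{1t})=\begin{cases}(i,\ 1/2-x_i)&\text{with probability }(1+16x_i^2)^{-1}\in(1/5,1/2),\\ (0,\ 1/2+1/(16x_i))&\text{otherwise.}\end{cases}
\]
The conditional mean of $Y_{1t}$ is $1/2$ and its conditional variance is $1/16$. The chain is irreducible, aperiodic and positive recurrent, and we take its stationary version.

Let $Y_{2t}$ be conditionally Poisson with mean $\exp(\wY_{1,t-2})$. We have $\wY_{1t}\le\log3$ and $|\wY_{1,t-1}|\le4+\wY_{1,t-2}^2$. Hence $H_t$ is bounded.

Let $i=\lfloor\log n/(2\log5)\rfloor$. From any state, the next $i$ steps are all upward with probability at least $5^{-i}\ge n^{-1/2}$. Considering disjoint blocks, we find that some $t\le n$ has $J_{t-1}\ge i$ with probability tending to one. At that time $\wY_{1,t-2}=-z$ and $\wY_{1,t-1}=-z^2$, where $z\ge a_{i-1}\ge n$ for large $n$. The corresponding term of \eqref{eq:iff}, with $j=2$ and $M=1$, is at least $\exp(-z+z^2/\sqrt n)\to\infty$. Now apply Theorem~\ref{thm:qmle}.

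\medskip
(ii) Take $k=1$. Let the $\wY_{1t}$ be i.i.d.\ and symmetric, with $\Pr(|\wY_{1t}|>z)=1/\log z$ for $z\ge e$. Let the $Y_{2t}$ be i.i.d.\ Poisson$(2)$, independent of the first series. Let $z_1$ be the largest of the $|\wY_{1,t-1}|$ for $1\le t\le n$, attained at $t^*$, and let $z_2$ be the sum of the others. For i.i.d.\ positive variables with a slowly varying tail, the ratio of the sum to the maximum tends to one in probability (Darling, 1952). Hence $z_2/z_1\pto0$.

Under $\mathtt H_0$, the fitted mean is the sample mean of the counts, which tends to $2$. Keep this intercept and change the slope to $\gamma=-\operatorname{sign}(\wY_{1,t^*-1})/\sqrt{z_1z_2}$. Then
\[
\gamma\wY_{1,t^*-1}\pto-\infty,\qquad \sum_{t\ne t^*}|\gamma\wY_{1,t-1}|\pto0 .
\]
Since the counts are independent of these quantities, the terms of $\widetilde Q$ with $t\ne t^*$ change by $o_p(1)$ in total. On the event $\{Y_{2t^*}=0\}$, which has probability $e^{-2}$, the term at $t^*$ increases by $2+o_p(1)$. On this event $\mathrm{QLR}\ge4-o_p(1)$, whereas the critical value is below $3.85$.

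\medskip
(iii) Take $k=1$ and $z_1=1$. Given $z_i$, choose an integer $l_i\ge i+1$ so large that $n_i=2^il_i^2$ satisfies $L_{n_i}\ge z_i+2$. Then choose $z_{i+1}>\max(L_{n_i},2^{i+1}z_i)$.

Let the $\wY_{1t}$ be i.i.d., taking each value $\pm z_i$ with probability $2^{-i-1}$. When $|\wY_{1,t-1}|=z_i$, let $Y_{2t}$ equal $0$ with probability $1/l_i$, equal $l_i$ with probability $1/\{l_i(l_i-1)\}$, and equal $1$ otherwise. Its conditional mean and variance are both $1$.

At $n=n_i$, the slope coordinate of the trimmed score, divided by $l_iz_i$, is
\[
\frac1{l_iz_i}\sum_{t=1}^{n_i}\wY_{1,t-1}(Y_{2t}-1)\mathbf 1\{|\wY_{1,t-1}|\le z_i\}.
\]
The summands are i.i.d.\ and symmetric. Those with $|\wY_{1,t-1}|=z_i$ contribute variance $1$, and those with $|\wY_{1,t-1}|<z_i$ contribute at most $2^{-i}$. Among the former, the terms with $Y_{2t}=0$ contribute variance $1/l_i\to0$.

What remains is a binomial number of independent random signs, each multiplied by $1-1/l_i$. This number converges in law to Poisson$(1)$. The standardized score therefore converges along $n_i$ to a nondegenerate integer-valued law, which is not normal. \qed

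\end{document}
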